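# When Does a Noisy Graph Reveal Its Noise Level? A Structural Theory of Unconditional Graph Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for graph diffusion without a timestep input rests on the noise level being readable from the corrupted graph. Li and Shen proved that the posterior variance of an edge-flip rate is $O(M^{-1})$, where $M$ is the number of node pairs. Their proof conditions on the number of flips, which the denoiser cannot observe. We determine when concentration holds given the noisy graph alone. For a class of graphs closed under node deletion, the worst-case posterior variance vanishes if and only if the class omits some graph, and it then decays polynomially. For a class closed under taking subgraphs, the rate $O(M^{-1})$ holds if and only if the average degree is bounded. For triangle-free graphs the exact order is $M^{-1/2}$. We transfer these rates to the denoising target and to the reverse process, with no Lipschitz assumption and no growth in the number of steps.

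## 1 Introduction

Graph Diffusion Models (GDMs) such as DiGress [2] generate a graph by repeatedly applying a denoiser that is told the current noise level. Experiments on images [3] and on graphs [1] suggest that this input can often be removed. Li and Shen [1] explain the graph case through their Edge-Flip Posterior Concentration theorem (EFPC), which bounds the posterior variance of the flip rate by $O(M^{-1})$. Under Lipschitz assumptions they then derive a one-step bound (ETDB) and a multi-step bound (MDEP).

The proof of EFPC uses the number of pairs on which the noisy and clean graphs differ. A denoiser sees only the noisy graph, and this changes the problem. An Erdős–Rényi graph $G(n,\rho)$ corrupted at rate $\beta$ has the same law as the empty graph corrupted at rate $\beta+(1-2\beta)\rho$, however large $n$ is. Some restriction on the data is therefore needed, and we ask: ***Which graph structures make the noise level identifiable from one noisy graph, and at what rate?***

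Our main result, **Blind Edge-Flip Posterior Concentration (BEFPC)**, gives a necessary and sufficient condition for concentration in hereditary classes, and another for the rate $M^{-1}$ in monotone classes. One forbidden configuration already gives polynomial concentration, even if the graphs are dense and their entropy is of order $M$. For scale-free graphs with exponent $\alpha>2$ we obtain $O(M^{-1})$, in place of the rate $\tilde O(M^{-(\alpha-2)/(\alpha-1)})$ proposed in [1].

We then show that, for every data distribution, the posterior variance determines the per-pair cost of removing the noise input, up to constant factors and an additive $O(M^{-1}\log M)$. The classification thus applies to denoising as well as to noise estimation.

## 2 Related Work

**Timestep Conditioning in Graph Diffusion Models.** We follow the three-stage plan of [1]: infer the noise level, compare the targets, and sum along the trajectory. That paper assumes bounded or power-law degrees and leaves a rigorous treatment of the scale-free case open.

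**Blind Denoising.** For Gaussian noise in dimension $d$, Kadkhodaie et al. [4] obtain concentration at the scale $d^{-1}+k^2/d^2$, where $k$ is a log covering number of the support. Z. Shen [5] shows that this scale is minimax up to logarithms, and asks which properties of a signal law make blind estimation possible. Both [5] and Chávez [6] also treat signals whose energy concentrates. Neither mechanism applies to triangle-free graphs: there are $\exp(\Theta(M))$ of them, and their edge density can range over $[0,1/2]$.

**Noisy Networks.** Chang, Kolaczyk and Yao [7] show that one observation of an unrestricted network does not identify subgraph densities when the error rates are unknown. They estimate the rates from replicates. We use their debiased subgraph count, viewed as a polynomial in the unknown rate. Taking the smallest root of a moment polynomial is an idea used by Lindsay [8] for normal mixtures. Our main new ingredient is a relative variance bound for this polynomial that is uniform over all clean graphs.

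**Hidden Subgraphs.** Our lower bounds use the second moment method, as applied to planted partitions [11] and to planted matchings and trees [9, 10]. To cover every monotone class, we combine it with a degree regularization in the spirit of Erdős and Simonovits [12].

## 3 Problem Setting and Preliminaries

**Graph Definition.** A graph on $n\ge2$ nodes is a vector $A\in\{0,1\}^M$ indexed by the $M=\binom n2$ node pairs, with $|A|$ edges. A *class* $\mathcal F$ is a family of graphs closed under isomorphism whose set $\mathcal F_n$ of $n$-node members is nonempty for every $n$. It is *hereditary* if it is closed under deleting nodes, and *monotone* if it is also closed under deleting edges.

A *pattern* is a graph $H$ with at least one edge, together with a label $\tau_f\in\{0,1\}$ on each edge $f$. Its *degree* is the maximum degree of $H$. A graph $A$ *avoids* the pattern if no injection $\phi$ of the nodes of $H$ into those of $A$ satisfies $A_{\phi(f)}=\tau_f$ for all $f$. Taking all labels equal to $1$ gives the $H$-free graphs. Forbidding an induced subgraph on $h$ nodes is a pattern of degree $h-1$.

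**Forward Process.** Independent flipping steps with probabilities $\gamma_1,\dots,\gamma_t<1/2$ compose to a single step with probability $\beta=\frac12\bigl(1-\prod_i(1-2\gamma_i)\bigr)$. We use this cumulative rate as the noise level. Draw $A\sim P$ and $\beta\sim\pi$ independently, and obtain $Y$ by flipping each entry of $A$ independently with probability $\beta$. In the notation of [1], $A=A_0$ and $Y=\tilde A_t$. We write $P_\beta$ for the law of $Y$ at level $\beta$, and $\mathbb E_\beta$ for expectation at that level.

**Reverse Denoising Process and Training Objective.** The minimizers of the per-pair cross-entropy loss, with and without the noise input, are
$$\mu=\mathbb E[A\mid Y,\beta],\qquad \bar\mu=\mathbb E[A\mid Y].$$
Their mean squared deviation per pair is $D(P)=M^{-1}\mathbb E\|\mu-\bar\mu\|_2^2$.

**The Central Question: Inferability from the Noisy Graph Alone.** Define
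$$V(P)=\mathbb E\operatorname{Var}(\beta\mid Y),\qquad V_n(\mathcal F)=\sup_{P\text{ on }\mathcal F_n}V(P),$$
$$R_n(\mathcal F)=\inf_{\hat\beta}\ \sup_{A\in\mathcal F_n,\ \beta\in I}\mathbb E\bigl[(\hat\beta(Y)-\beta)^2\mid A,\beta\bigr],$$
where $I$ is the support of $\pi$. The posterior mean minimizes mean squared error, so $V_n\le R_n$. We prove upper bounds for $R_n$, using estimators that do not know $P$. We prove lower bounds for $V_n$, so they hold even when $P$ is known.

## 4 Key Theoretical Results

**Roadmap.** Section 4.1 classifies the rates of posterior concentration. Section 4.2 relates them to the denoising target, and Section 4.3 treats a $T$-step sampler.

**Assumptions.**

- **A1. Structural Condition.** Where a class $\mathcal F$ is named, $P$ is supported on $\mathcal F_n$. It is otherwise arbitrary.
- **A2. Prior Regularity.** The prior $\pi$ is a fixed, positive, continuously differentiable density on $I=[a,b]$, where $0<a<b<1/2$.

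Positive constants $c,C$ may change from line to line. They depend only on $\pi$ and, in Theorem 4.1, on the class. Rates refer to sufficiently large $n$.

### 4.1 Blind Edge-Flip Posterior Concentration (BEFPC)

The *degeneracy* of a graph $H$ is the largest minimum degree of a subgraph, and $\operatorname{mad}(H)$ is the largest average degree of a subgraph.

**Theorem 4.1 (BEFPC).** Every distribution satisfies $V(P)\ge c/M$. Moreover:

**(a) Concentration.** If all graphs in $\mathcal F$ avoid a fixed pattern of degree $\Delta$, then
$$V_n(\mathcal F)\le R_n(\mathcal F)=O(M^{-1/\Delta}).$$
For the class of all graphs, $V_n\ge c$. Hence a hereditary class has $V_n\to0$ if and only if it omits some graph.

**(b) The rate $M^{-1}$.** If all graphs in $\mathcal F_n$ have average degree at most $d$, then $R_n\le(d^2+\frac14)/M$. A monotone class has $V_n=O(M^{-1})$ if and only if the average degrees of its members are bounded.

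**(c) The rate $M^{-1/2}$.** If $\mathcal F$ contains all bipartite graphs, then $V_n\ge cM^{-1/2}$. Both $V_n$ and $R_n$ are $\Theta(M^{-1/2})$ for triangle-free graphs, for graphs with no cycle of a fixed odd length, and for $r$-colorable graphs with fixed $r\ge2$.

**(d) Any forbidden subgraph.** If $\mathcal F$ is the class of $H$-free graphs and $H$ has degeneracy $d\ge1$, then
$$cM^{-2/\operatorname{mad}(H)}\le V_n\le R_n\le C\Bigl(\frac{\log^2M}{M}\Bigr)^{1/(d+2)}.$$

Since $\operatorname{mad}(H)\ge d$, part (d) places the exponent between $1/(d+2)$ and $2/d$ for every $H$. For $H=K_{d,t}$ with $t\ge d$, the lower bound is $cM^{-1/d-1/t}$. No general upper bound can therefore have an exponent larger than $1/d$.

Part (a) comes from the polynomial
$$\Phi(u)=\sum_\phi\prod_{f\in E(H)}\bigl(\mathbf 1\{Y_{\phi(f)}=\tau_f\}-u\bigr),\tag{1}$$
summed over injections $\phi$. Its mean is positive for $u<\beta$ and is zero at $u=\beta$, because the clean graph avoids the pattern. We show that $\Phi$ rarely has a root far below $\beta$, and that $\Phi(\beta)\le0$ with probability bounded away from zero. Combining disjoint blocks of nodes gives the estimator. For the lower bounds, we find random members of the class that imitate additional noise (detailed proofs in Appendices A and B).

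**Corollary 4.2 (The degree conditions of [1]).**

1. Fix $\alpha>2$ and $C_0$. Suppose every graph in the support of $P$ has at most $C_0nk^{1-\alpha}$ nodes of degree at least $k$, for each $k\ge1$. Then $V(P)=\Theta(M^{-1})$.
2. For graphs of maximum degree at most $d$, where $d\ge1$, we have $cd^2/M\le V_n\le2d^2/M$ for all large $n$, with $c$ independent of $d$.

By the second statement, the leading constant $\beta(1-\beta)$ found in [1] does not in general survive hiding the clean graph.

### 4.2 Two-Sided Edge-Target Deviation Bound (ETDB)

We next compare the two denoising targets, with no assumption on how $\mu$ varies with $\beta$.

**Theorem 4.3 (Two-sided ETDB).** Let $P$ be any distribution. Let $R>0$ be such that some estimator satisfies $\sup_{\beta\in I}\mathbb E_\beta(\hat\beta-\beta)^2\le R$; the value $R=1$ is always allowed. Then
$$\frac{V(P)}2-\frac1{4M}\le D(P)\le C\Bigl(V(P)+\frac{\log(2+MR)}M\Bigr).$$
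In particular, $D(P)\le CR_n(\mathcal F)$ for every $P$ on $\mathcal F_n$.

The proof replaces Lipschitz regularity by an entropy identity (Appendix C).

The normalization matters when comparing with [1]. Their ETDB bounds the *total* deviation $MD(P)$ by $O(M^{-1})$, assuming that the whole target is $O(1)$-Lipschitz in the noise level. That conclusion fails without the Lipschitz assumption. By Corollary 4.2 and Theorem 4.3, some distributions on graphs of bounded degree have $MD(P)\ge1$ for all large $n$. For bounded average degree, the sharp general statement is $D(P)=O(M^{-1})$, which is the per-pair scaling reported in their experiments.

### 4.3 Step-Uniform Multi-Step Denoising Error Propagation (MDEP)

Take $T\ge1$ and $\eta=(b-a)/(T+1)$. Consider the levels $\beta_k=a+(k+U)\eta$ for $k=0,\dots,T$, where the offset $U$ is uniform on $[0,1]$. Given $U$, let $\mathbb P$ be the law of the forward chain $(Y_0,\dots,Y_T)$ at these levels.

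We use the factorized sampler of [2], started from the law of $Y_T$. At step $k$, independently for each pair, it draws a clean bit from the denoiser's prediction. It then draws the bit at level $\beta_{k-1}$ from the forward process, conditioned on this clean bit and the current bit. Let $\mathbb Q$ and $\bar{\mathbb Q}$ be the path laws obtained with $\mu$ and $\bar\mu$. The cost of removing the noise input is
$$\mathcal E_T(P)=\mathbb E_U\bigl[\mathrm{KL}(\mathbb P\|\bar{\mathbb Q})-\mathrm{KL}(\mathbb P\|\mathbb Q)\bigr].$$

**Theorem 4.4 (Step-uniform MDEP).** For every $P$ and $T$,
$$0\le\frac{\mathcal E_T(P)}M\le C\,D(P),\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathcal E_T(P)}M\ge c\,D(P).$$

The bound in [1] concerns the distance between outputs and carries the factor $(L^T-1)/(L-1)$ for an $L$-Lipschitz denoiser. Measuring the error by relative entropy removes both the Lipschitz assumption and the dependence on $T$ (Appendix D).

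**Remark.** For bounded average degree, the three theorems bound the total cost by $O(1)$ nats, whatever the size of the graph and the number of steps. For triangle-free graphs and fine schedules, the worst-case total cost is $\Theta(n)$ nats.

## 5 Scaling Laws for Common Graph Families

The table lists consequences of Theorem 4.1 and Corollary 4.2. Each upper bound also holds for $D(P)$ and $\mathcal E_T(P)/M$.

| Clean graphs | Worst-case posterior variance |
|---|---|
| Forests, planar graphs, scale-free graphs with $\alpha>2$ | $\Theta(M^{-1})$ |
| Maximum degree at most $d$ | $\Theta(d^2M^{-1})$ |
| Triangle-free, no cycle of a fixed odd length, or $r$-colorable | $\Theta(M^{-1/2})$ |
| $H$-free, with $H$ of degeneracy $d$ | between $cM^{-2/d}$ and $\tilde O(M^{-1/(d+2)})$ |
| No induced copy of a fixed $h$-node graph | $O(M^{-1/(h-1)})$ |
| All graphs | $\Theta(1)$ |

## 6 Conclusion

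A large number of node pairs does not by itself make the noise level identifiable. In a hereditary class, one forbidden graph is necessary and sufficient. In a monotone class, the rate $M^{-1}$ holds exactly when the average degree is bounded. These rates also control the cost of removing the noise input from the denoiser. A natural next problem is to find the exact exponent for each forbidden graph.

## References

[1] J. Li and Y. Shen. Is noise conditioning necessary? A unified theory of unconditional graph diffusion models. arXiv:2505.22935, 2025.

[2] C. Vignac, I. Krawczuk, A. Siraudin, B. Wang, V. Cevher and P. Frossard. DiGress: Discrete denoising diffusion for graph generation. *ICLR*, 2023.

[3] Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.

[4] Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

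[5] Z. Shen. A statistical theory for blind denoising: minimax estimation of the noise level from a single sample. arXiv:2609.33008, 2026.

[6] J. A. Chávez. On the asymptotic redundancy of timestep conditioning in diffusion models. arXiv:2606.20416, 2026.

[7] J. Chang, E. D. Kolaczyk and Q. Yao. Estimation of subgraph densities in noisy networks. *J. Amer. Statist. Assoc.* 117, 2022.

[8] B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.* 17, 1989.

[9] T. L. H. Wee and C. Mao. Cluster expansion of the log-likelihood ratio: Optimal detection of planted matchings. arXiv:2512.14567, 2025.

[10] L. Addario-Berry, O. Angel, G. Lugosi, M. Z. Rácz and T. Schramm. The statistical threshold for planted matchings and spanning trees. arXiv:2602.07669, 2026.

[11] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.

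[12] P. Erdős and M. Simonovits. Some extremal problems in graph theory. In *Combinatorial Theory and Its Applications I*, 1970.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] R. L. Graham, V. Rödl and A. Ruciński. On graphs with linear Ramsey numbers. *J. Graph Theory* 35, 2000.

[15] A. Campbell, J. Benton, V. De Bortoli, T. Rainforth, G. Deligiannidis and A. Doucet. A continuous time framework for discrete denoising models. *NeurIPS*, 2022.

[16] S. Lyu. Interpretation and generalization of score matching. *UAI*, 2009.

## Appendix A. Detailed Proof for BEFPC: Upper Bounds

In this appendix $A$ and $\beta\in I$ are fixed, and all probabilities refer to the flips.

### A.1 A forbidden pattern

**Proposition A.1.** If all graphs in $\mathcal F$ avoid a pattern $(H,\tau)$ of degree $\Delta$, then $R_n(\mathcal F)=O(n^{-2/\Delta})$.

We use the following form of hypercontractivity [13, Chapter 10]. Let $g$ be a polynomial of degree at most $k$ in independent bits, each taking both values with probability at least $a$. Then, for $q>2$,
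$$\|g\|_q\le\bigl(\sqrt{q-1}\,a^{1/q-1/2}\bigr)^k\|g\|_2.\tag{2}$$

*Proof.* Let $H$ have $h$ nodes and $k$ edges. Fix a block $B$ of $N\ge2h$ nodes, and define $\Phi$ by (1), summing over injections into $B$. Set
$$\hat\beta_B=\min\bigl(\{u\in[0,\tfrac12]:\Phi(u)\le0\}\cup\{\tfrac12\}\bigr).$$
All constants below depend only on $a$ and $H$.

**Step 1: The mean.** At $u=\beta-s$, the factor indexed by $f$ in (1) has mean
$$w_f(\phi)=s+(1-2\beta)\mathbf 1\{A_{\phi(f)}=\tau_f\}.$$
The factors in one product involve distinct pairs, so they are independent. Thus
$$Z(s):=\mathbb E\Phi(\beta-s)=\sum_\phi w(\phi),\qquad w(\phi)=\prod_fw_f(\phi).$$
Since $A$ avoids the pattern, $Z(0)=0$. For $s>0$, the function $Z$ is positive and increasing, and $Z(2s)\le2^kZ(s)$. For $0<s\le2\beta$, we have $s\le w_f(\phi)\le1$.

**Step 2: A uniform relative variance bound.** We claim that, if $0<s\le2\beta$ and $Ns^\Delta\ge2h$, then
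$$\frac{\operatorname{Var}\Phi(\beta-s)}{Z(s)^2}\le2^k\Bigl(\frac{2h}{Ns^\Delta}\Bigr)^2.\tag{3}$$

Let $\nu(\phi)=w(\phi)/Z(s)$, a probability measure on injections. For two injections put $S(\phi,\psi)=\{f\in E(H):\phi(f)\in\psi(E(H))\}$. If $\phi(f)=\psi(f')$, the product of the two corresponding factors has mean $w_f(\phi)w_{f'}(\psi)\pm\beta(1-\beta)$. Expanding each covariance and using $w_{f'}(\psi)\ge s$ gives
$$\frac{\operatorname{Var}\Phi(\beta-s)}{Z(s)^2}\le\sum_{\emptyset\ne F\subseteq E(H)}\mathbb E_{(\phi,\psi)\sim\nu\otimes\nu}\left[\frac{\mathbf 1\{F\subseteq S(\phi,\psi)\}}{s^{|F|}\prod_{f\in F}w_f(\phi)}\right].\tag{4}$$

Fix $F$. Let $W$ be the set of endpoints of its edges, and $E_W$ the set of edges of $H$ that meet $W$. Condition on $\psi$ and on the values of $\phi$ outside $W$. The conditional probability of a completion of $\phi$ is proportional to $\prod_{f\in E_W}w_f(\phi)$. There are at least $(N/2)^{|W|}$ completions, each of weight at least $s^{|E_W|}$. Since every $w_f$ is at most $1$, each completion has conditional probability at most
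$$\frac{\prod_{f\in F}w_f(\phi)}{(N/2)^{|W|}s^{|E_W|}}.$$

The indicator in (4) forces $\phi(W)$ into the image of $\psi$, which leaves at most $h^{|W|}$ completions. The term indexed by $F$ is therefore at most $(2h/N)^{|W|}s^{-|E_W|-|F|}$.

The sum of the degrees of the nodes of $W$ counts every edge of $E_W$ at least once and every edge of $F$ twice. Hence $|E_W|+|F|\le\Delta|W|$, and the term is at most $(2h/(Ns^\Delta))^{|W|}$. As $|W|\ge2$, this proves (3).

**Step 3: No root far below $\beta$.** Let $0<x\le\beta$ with $Nx^\Delta\ge2h$. Put $g(s)=\Phi(\beta-s)-Z(s)$ and $s_i=x(1+i/k)$ for $i=0,\dots,k$. As $g$ has degree at most $k$ in $s$, Lagrange interpolation gives
$$\sup_{s\in[x,2x]}|g(s)|\le C\max_i|g(s_i)|.$$
If $\Phi(\beta-s)\le0$ for some $s\in[x,2x]$, then $|g(s)|\ge Z(x)$. Consequently $|g(s_i)|\ge cZ(s_i)$ for some $i$. By Markov's inequality, (2) with $q=8$, and (3), this has probability at most $C(Nx^\Delta)^{-8}$. After enlarging $C$, the same bound is trivial when $Nx^\Delta<2h$.

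Summing over the intervals $[2^jx,2^{j+1}x]$ with $j\ge0$ and $2^jx\le\beta$ gives
$$\Pr(\hat\beta_B\le\beta-x)\le C(Nx^\Delta)^{-8}.$$
Since $8\Delta>4$, integrating this tail yields
$$\mathbb E(\beta-\hat\beta_B)_+^4\le CN^{-4/\Delta}.\tag{5}$$

**Step 4: A constant chance of not overshooting.** The variable $X=\Phi(\beta)$ has mean zero. Suppose it is not identically zero. Hölder's inequality and (2) give $\|X\|_1\ge\|X\|_2^3/\|X\|_4^2\ge c\|X\|_2$. Also
$$\tfrac12\|X\|_1=\mathbb EX_-\le\|X\|_2\Pr(X<0)^{1/2}.$$
Hence $\Pr(X\le0)\ge c_1$ for a constant $c_1\in(0,1)$, and this also holds if $X\equiv0$. Therefore
$$\Pr(\hat\beta_B\le\beta)\ge c_1.\tag{6}$$

**Step 5: Combining blocks.** Let $J=\lfloor n^{1/3}\rfloor$. Choose disjoint blocks $B_1,\dots,B_J$ of sizes $\lfloor n/(2j^2)\rfloor$, which is possible since $\sum j^{-2}<2$. For large $n$ we have $|B_j|\ge n/(4j^2)\ge2h$. With $\varepsilon=n^{-1/\Delta}$, define
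$$\hat\beta=\min\Bigl\{\tfrac12,\ \min_{j\le J}\bigl(\hat\beta_{B_j}+j^5\varepsilon\bigr)\Bigr\}.$$
By (5) and the inequality $(t-\lambda)_+^2\le t_+^4/\lambda^2$,
$$\mathbb E(\beta-\hat\beta)_+^2\le\sum_{j\le J}\frac{Cj^8\varepsilon^4}{j^{10}\varepsilon^2}\le C\varepsilon^2.$$
The block estimators are independent. Considering the first $j$ with $\hat\beta_{B_j}\le\beta$ and using (6), we get
$$\mathbb E(\hat\beta-\beta)_+^2\le\varepsilon^2\sum_{j\ge1}j^{10}(1-c_1)^{j-1}+(1-c_1)^J\le C\varepsilon^2.\qquad\square$$

This proves the upper bound in Theorem 4.1(a). A hereditary class that omits an $h$-node graph avoids a pattern of degree $h-1$, so the bound applies to it. A cycle has degree $2$, which gives the upper bounds in (c) for forbidden odd cycles.

### A.2 Bounded average degree

The estimator $|Y|/M$ has variance $\beta(1-\beta)/M$ and bias $(1-2\beta)|A|/M$. If $|A|\le dn/2$, its squared bias is at most $d^2/(n-1)^2\le d^2/M$. This proves the upper bound in (b).

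### A.3 Colorable graphs and degenerate forbidden graphs

Suppose every $A\in\mathcal F_n$ has two disjoint sets of $k$ nodes with edge density at most $\varepsilon$ between them. Let $\hat\beta$ be the smallest density of $Y$ between two disjoint $k$-sets. The number $L$ of such pairs of sets is at most $\min(3^n,n^{2k})$.

Each of these densities has mean at least $\beta$, and one has mean at most $\beta+\varepsilon$. Hence $|\hat\beta-\beta|\le\varepsilon+\xi$, where $\xi$ is the largest absolute deviation of a density from its mean. Hoeffding's inequality gives $\Pr(\xi>t)\le2L\exp(-2k^2t^2)$. Therefore
$$R_n\le2\varepsilon^2+\frac{1+\log(2L)}{k^2}.\tag{7}$$

An $r$-colorable graph has an independent set of size at least $n/r$. Taking $k=\lfloor n/(2r)\rfloor$ and $\varepsilon=0$ gives $R_n=O(1/n)$, which completes the upper bounds in (c).

For (d) we use a standard greedy embedding argument; see [14]. Order the $h$ nodes of $H$ so that each has at most $d$ earlier neighbors. Put
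$$\varepsilon=(\log n/n)^{1/(d+2)},\qquad k=\bigl\lfloor\varepsilon^d\lfloor n/h\rfloor/h\bigr\rfloor.$$
Start with disjoint candidate sets $S_1,\dots,S_h$ of size $\lfloor n/h\rfloor$. At stage $i$, seek a node of $S_i$ adjacent to at least an $\varepsilon$-fraction of $S_j$ for every later neighbor $j$ of $i$. Embed $i$ there, and restrict each such $S_j$ to the neighbors of the chosen node. Each set shrinks at most $d$ times, so it keeps at least $hk$ nodes.

Since $A$ is $H$-free, some stage $i$ fails. At least $k$ nodes of $S_i$ then fail for the same $j$. These $k$ nodes have density below $\varepsilon$ to $S_j$ and, by averaging, to some $k$-subset of $S_j$. Now (7) gives $R_n\le2\varepsilon^2+C\log n/k\le C\varepsilon^2$, which is the upper bound in (d).

## Appendix B. Detailed Proof for BEFPC: Lower Bounds

For $0<\rho\le(b-a)/2$, write $\beta^+=\beta+(1-2\beta)\rho$. Throughout this appendix $c_0>0$ is a sufficiently small constant.

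### B.1 Confusing two noise levels

The following is a Bayesian form of Le Cam's two-point method.

**Lemma B.1.** Suppose distributions $P^0,P^1$ satisfy $\mathrm{TV}(P^1_\beta,P^0_{\beta^+})\le\frac12$ for all $\beta\in I$. Then $V(\frac12P^0+\frac12P^1)\ge c\rho^2$, where $c$ depends only on $\pi$.

*Proof.* The map $\beta\mapsto\beta^+$ sends $I'=[a,(a+b)/2]$ into $I$ and has slope at least $\frac12$. The Bayes risk of any estimator is therefore at least
$$\frac{\min\pi}4\int_{I'}\Bigl(\mathbb E_{P^1_\beta}(\hat\beta-\beta)^2+\mathbb E_{P^0_{\beta^+}}(\hat\beta-\beta^+)^2\Bigr)d\beta.$$
The two laws have common mass at least $\frac12$. At every observation, the two squared errors sum to at least $(\beta^+-\beta)^2/2\ge(1-2b)^2\rho^2/2$. ∎

**Every distribution.** By data processing,
$$\mathrm{KL}(P_\beta\|P_u)\le\frac{M(\beta-u)^2}{u(1-u)}.\tag{8}$$
Take $P^0=P^1=P$ and $\rho=c_0M^{-1/2}$. Pinsker's inequality and Lemma B.1 give $V(P)\ge c/M$.

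From now on $P^0$ is the point mass at the empty graph, so $P^0_{\beta^+}=G(n,\beta^+)$.

**All graphs.** Take $P^1=G(n,\rho)$ with $\rho=(b-a)/2$. The two noisy laws coincide, so $V_n\ge c$. This completes (a).

**$H$-free graphs.** Let $H'\subseteq H$ attain $\operatorname{mad}(H)$, and put $\rho=c_0n^{-2/\operatorname{mad}(H)}$. The expected number of copies of $H'$ in $G(n,\rho)$ is at most $c_0^{|E(H')|}\le\frac12$. Let $P^1$ be $G(n,\rho)$ conditioned on being $H'$-free. Its total variation distance from $G(n,\rho)$ is at most $\frac12$, and adding noise cannot increase this distance. Lemma B.1 completes (d).

### B.2 Bipartite graphs

Suppose that, given a random vector $x$, the bits $Y_e$ are independent with means $\beta^++(1-2\beta)x_e$. Let $x'$ be an independent copy of $x$. Expanding the squared likelihood ratio gives
$$1+\chi^2\bigl(\operatorname{Law}(Y)\,\|\,G(n,\beta^+)\bigr)=\mathbb E\prod_e(1+\kappa x_ex'_e),\qquad\kappa=\frac{(1-2\beta)^2}{\beta^+(1-\beta^+)}\le\frac2a.\tag{9}$$

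Take $\rho=c_0n^{-1/2}$. Draw independent uniform signs $\sigma_i$, and join nodes of opposite signs independently with probability $2\rho$. The resulting graph is bipartite, and $x_{ij}=-\rho\sigma_i\sigma_j$.

Put $t=\kappa\rho^2$, so that $tn\le\frac12$, and let $g$ be a standard normal variable. The right side of (9) is at most
$$\mathbb E\exp\Bigl(\frac t2\Bigl(\sum_i\sigma_i\sigma_i'\Bigr)^2\Bigr)=\mathbb E\cosh^n(\sqrt t\,g)\le(1-tn)^{-1/2}\le\sqrt2.$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, Lemma B.1 gives $V_n\ge c/n$. This completes (c).

### B.3 Necessity of bounded average degree

Call a graph *$K$-sparse* if, for every $v$, each set of $v$ nodes spans at most $Kv$ edges. We first show that such graphs imitate noise when their degrees are small. We then find them inside the given class.

**Lemma B.2.** Fix $K$. Along a sequence $n\to\infty$, let $G$ be a $K$-sparse graph with $n$ nodes, $m\ge1$ edges and maximum degree $\Lambda=o(\sqrt n)$. Let $P^1$ be the law of a uniformly relabeled copy of $G$, and put $\rho=m/M$. Then
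$$\sup_{\beta\in I}\chi^2\bigl(P^1_\beta\,\|\,G(n,\beta^+)\bigr)\to0.$$

*Proof.* **Step 1: Reduction to an overlap.** Put $\lambda=m^2/M$, which is bounded. Let $X$ be the number of common edges of two independent copies. Apply (9) with $x_e=A_e-\rho$. The product inside the expectation equals
$$(1+\kappa(1-\rho)^2)^X\,(1-\kappa\rho(1-\rho))^{2(m-X)}\,(1+\kappa\rho^2)^{M-2m+X}.$$
For large $n$ this is at most $(1+z)^X\exp(-\kappa\lambda+2\kappa\rho\lambda)$, where $1+z=(1+\kappa)\exp(2\kappa\rho)$. We have $\rho\to0$ and $z=\kappa+o(1)$. It thus suffices to prove, uniformly for bounded $z\ge0$, that
$$\mathbb E(1+z)^X\le\exp(z\lambda)+o(1).\tag{10}$$

**Step 2: Expansion in components.** By symmetry we may fix one copy to be $G$. Then
$$\mathbb E(1+z)^X=\sum_{S\subseteq E(G)}z^{|S|}\Pr(S\subseteq A).\tag{11}$$
A connected graph on $v\ge2$ nodes has at most $2m\Lambda^{v-2}$ embeddings into $G$, since we can place one edge and then extend along a spanning tree. Suppose the components of the edge set $S$ have $v_1,v_2,\dots$ nodes, with total $v(S)$. Then
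$$\Pr(S\subseteq A)\le\frac{\prod_i2m\Lambda^{v_i-2}}{(n)_{v(S)}},$$
where $(n)_v=n(n-1)\cdots(n-v+1)$. For fixed $y\ge1$ define
$$\omega_y(S)=z^{|S|}(y/n)^{v(S)}\prod_i2m\Lambda^{v_i-2}.$$
This weight is multiplicative over components. Hence $\sum_S\omega_y(S)\le\exp\bigl(\sum'\omega_y(S)\bigr)$, where $\sum'$ runs over nonempty connected $S$.

Single edges contribute $2m^2zy^2/n^2\le z\lambda y^2$ to $\sum'$. There are at most $4^v$ unlabeled trees on $v$ nodes, so $G$ has at most $4^v\cdot2m\Lambda^{v-2}$ connected sets of $v$ nodes. On each such set, the sum of $z^{|S|}$ over edge subsets is at most $(1+z)^{Kv}$. With $C_1=4y(1+z)^K$, the connected $S$ with at least three nodes contribute at most
$$\frac{4m^2C_1^2}{n^2}\sum_{v\ge3}\Bigl(\frac{C_1\Lambda^2}n\Bigr)^{v-2}=o(1).$$
Therefore
$$\sum_S\omega_y(S)\le\exp\bigl(z\lambda y^2+o(1)\bigr).\tag{12}$$

**Step 3: Small and large sets.** Fix an integer $L$. For $v\le L$ we have $(n)_v=(1+o(1))n^v$. By (12) with $y=1$, the terms of (11) with $v(S)\le L$ sum to at most $\exp(z\lambda)+o(1)$.

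For every $v\le n$ we have $(n)_v\ge(n/3)^v$. The remaining terms thus sum to at most $2^{-L}\sum_S\omega_6(S)$, which is $O(2^{-L})$ by (12). Letting $n\to\infty$ and then $L\to\infty$ proves (10). ∎

**Lemma B.3.** Let $\mathcal F$ be monotone with unbounded average degree, and let $L\ge1$ be an integer. There is a constant $K$ such that, along a sequence $n\to\infty$, the set $\mathcal F_n$ contains a $K$-sparse graph with at least $Ln$ edges and maximum degree $O(n^{1/5})$.

*Proof.* If $\mathcal F$ contains every complete bipartite graph, use disjoint unions of $K_{2L,2L}$. Otherwise fix $s$ such that no member contains $K_{s,s}$. Put $K=96sL$ and $d=s+8sK$.

**Step 1: A bipartite starting graph.** A graph of average degree at least $4d'$ has a bipartite subgraph of minimum degree at least $d'$. Apply this with arbitrarily large $d'\ge d$. Let $U$ be the larger side and $W$ the smaller, so that $N=|U|\ge d'$ is arbitrarily large. Keep exactly $d$ edges at each node of $U$. List $W$ as $w_1,w_2,\dots$ in order of nonincreasing degree. Then $\deg w_i\le dN/i$.

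**Step 2: Selecting a range of degrees.** Put $x=N^{1/(8s)}$, and partition $W$ into
$$W_0=\{w_i:i\le x^4\},\qquad W_j=\{w_i:x^{j-1}<i\le x^j\}\quad(5\le j\le8s).$$
The set $W_0$ has at most $x^{4s}=\sqrt N$ subsets of size $s$, and each has fewer than $s$ common neighbors. For large $N$, at least $N/2$ nodes of $U$ therefore have fewer than $s$ neighbors in $W_0$.

Each of these nodes has at least $K$ neighbors in some $W_j$ with $j\ge5$. Hence one index $j\ge5$ works for a set $U_1$ of at least $N/(16s)$ nodes. Keep exactly $K$ edges from each node of $U_1$ to $W_j$, and delete all other edges.

**Step 3: Subsampling.** Put $\ell=x^j\le N$. Form $U_2$ by keeping each node of $U_1$ independently with probability $\ell/N$. The mean of $|U_2|$ lies in $[\ell/(16s),\ell]$. The number of neighbors in $U_2$ of a node of $W_j$ is binomial, with mean at most $(dN/x^{j-1})(\ell/N)=dx$.

By Chernoff's inequality and a union bound, for large $N$ there is an outcome in which $\ell/(32s)\le|U_2|\le2\ell$ and all these degrees are at most $2dx$.

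The graph on $U_2\cup W_j$ belongs to $\mathcal F$ and has $n\in[\ell/(32s),3\ell]$ nodes. It has $K|U_2|\ge Kn/(96s)=Ln$ edges. It is $K$-sparse because every edge meets $U_2$, whose nodes have degree $K$. Finally, $x\le\ell^{1/5}\le(32sn)^{1/5}$, which gives the degree bound. ∎

**Completion of Theorem 4.1(b).** Apply Lemmas B.1 and B.2 to the graphs from Lemma B.3. For arbitrarily large $n$,
$$MV_n(\mathcal F)\ge cM\rho^2=cm^2/M\ge2cL^2,$$
where $c$ depends only on $\pi$. Since $L$ is arbitrary, $\limsup_nMV_n(\mathcal F)=\infty$. ∎

**Proof of Corollary 4.2.** In the first statement, the average degree is at most $C_0\sum_{k\ge1}k^{1-\alpha}<\infty$. Section A.2 and the bound $V(P)\ge c/M$ give the claim.

In the second, the upper bound is again Section A.2. For the lower bound, let $G$ consist of $\lfloor n/(d+1)\rfloor$ disjoint copies of $K_{d+1}$, together with isolated nodes. It has at least $dn/4$ edges for large $n$, so Lemmas B.1 and B.2 give $V_n\ge cd^2/M$. ∎

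## Appendix C. Detailed Proof for the Two-Sided ETDB

**Step 1: The lower bound.** Let $F=M^{-1}\sum_e|A_e-Y_e|$ be the fraction of flipped pairs. Put $F_1=\mathbb E[F\mid Y,\beta]$ and $F_0=\mathbb E[F\mid Y]$. Jensen's inequality gives $\mathbb E(F_1-\beta)^2\le\mathbb E(F-\beta)^2\le1/(4M)$. Also
$$F_1-F_0=\frac1M\sum_e(1-2Y_e)(\mu_e-\bar\mu_e),$$
so $\mathbb E(F_1-F_0)^2\le D(P)$ by Cauchy–Schwarz. Hence
$$V(P)\le\mathbb E(F_0-\beta)^2\le2D(P)+\frac1{2M}.$$

**Step 2: Targets and likelihood ratios.** Let $p_\beta>0$ be the mass function of $P_\beta$, and put $\bar p=\int_Ip_u\,\pi(u)\,du$. Write $y^e$ for $y$ with pair $e$ flipped. Define
$$r_e=\frac{p_\beta(Y^e)}{p_\beta(Y)},\qquad\bar r_e=\frac{\bar p(Y^e)}{\bar p(Y)}=\mathbb E[r_e\mid Y],$$
$$q_e=\Pr(A_e\ne Y_e\mid Y,\beta),\qquad\bar q_e=\mathbb E[q_e\mid Y].$$
Then $|q_e-\bar q_e|=|\mu_e-\bar\mu_e|$. Bayes' rule gives the usual relation between denoisers and reverse rates [15]:
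$$r_e=(1-q_e)\frac\beta{1-\beta}+q_e\frac{1-\beta}\beta.$$
Thus $r_e,\bar r_e\in[a,1/a]$, and $q_e=\Psi(r_e,\beta)$, where
$$\Psi(r,u)=\frac{u(1-u)r-u^2}{1-2u}.$$
This explicit function is Lipschitz on $[a,1/a]\times I$. As a predictor of $q_e$ from $Y$, the conditional mean $\bar q_e$ is at least as accurate as $\Psi(\bar r_e,\mathbb E[\beta\mid Y])$. Therefore
$$MD(P)\le CMV(P)+C\,\mathbb E\sum_e(r_e-\bar r_e)^2.\tag{13}$$

**Step 3: An entropy identity.** We use a discrete form of the relation between score errors and derivatives of relative entropy; compare [16]. Differentiating the flip probabilities one pair at a time gives
$$(1-2\beta)\,\partial_\beta p_\beta(y)=\sum_e\bigl(p_\beta(y^e)-p_\beta(y)\bigr).$$
Let $\mathcal K(\beta)=\mathrm{KL}(p_\beta\|\bar p)$. Since $\sum_y\partial_\beta p_\beta(y)=0$, the change of variables $y\mapsto y^e$ yields
$$(1-2\beta)\,\mathcal K'(\beta)=\mathbb E_\beta\sum_e\log(r_e/\bar r_e).$$
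We have $\mathbb E[r_e/\bar r_e]=1$, and $(x-1)^2\le C(x-1-\log x)$ on $[a^2,a^{-2}]$. Consequently
$$\mathbb E\sum_e(r_e-\bar r_e)^2\le-C\int_I(1-2u)\pi(u)\mathcal K'(u)\,du\le C\bigl(\max_I\mathcal K-\min_I\mathcal K\bigr).\tag{14}$$
The last inequality follows from A2 by integrating by parts, with $\mathcal K-\min_I\mathcal K$ as the antiderivative of $\mathcal K'$.

**Step 4: The oscillation of $\mathcal K$.** Fix $\beta\in I$, and choose an interval $J\subseteq I$ of length $(b-a)/\sqrt M$ containing it. Restricting the mixture $\bar p$ to $J$, and using convexity and (8), gives
$$\mathcal K(\beta)\le-\log\int_J\pi(u)\,du+\sup_{u\in J}\mathrm{KL}(p_\beta\|p_u)\le\tfrac12\log M+C.$$

For a lower bound, take the estimator in the theorem and put $g=\bigl(1+(\hat\beta-\beta)^2/R\bigr)^{-1}$. Jensen's inequality gives $\mathbb E_\beta\log g\ge-\log2$. The inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ gives, for every $u\in I$,
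$$\mathbb E_ug\le\frac{2\bigl(1+\mathbb E_u(\hat\beta-u)^2/R\bigr)}{1+(u-\beta)^2/R}\le\frac4{1+(u-\beta)^2/R}.$$
Integrating against $\pi$ shows that $\mathbb E_{\bar p}\,g\le C\sqrt R$. By the Donsker–Varadhan inequality,
$$\mathcal K(\beta)\ge\mathbb E_\beta\log g-\log\mathbb E_{\bar p}\,g\ge-\tfrac12\log R-C.$$
Hence $\max_I\mathcal K-\min_I\mathcal K\le C\log(2+MR)$. Together with (13) and (14), this proves the upper bound.

If $P$ is supported on $\mathcal F_n$, we may take $R=2R_n(\mathcal F)$. Since $c/M\le V(P)\le R_n(\mathcal F)$, it follows that $D(P)\le CR_n(\mathcal F)$. ∎

## Appendix D. Detailed Proof for the Step-Uniform MDEP

**Step 1: The reverse kernel.** Fix $U$. The forward step from $\beta_{k-1}$ to $\beta_k$ flips each pair with probability $\gamma_k=\eta/(1-2\beta_{k-1})<\frac12$. Suppose a denoiser assigns probability $q$ to the event that the clean bit differs from the current bit. By Bayes' rule, the sampler flips that bit with probability
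$$\theta_k(q)=(1-q)\frac{\gamma_k\beta_{k-1}}{1-\beta_k}+q\,\frac{\gamma_k(1-\beta_{k-1})}{\beta_k}.$$
The slope of $\theta_k$ is $\gamma_k(1-\beta_k-\beta_{k-1})/(\beta_k(1-\beta_k))$. Both this slope and the values of $\theta_k$ on $[0,1]$ lie in $[c\eta,C\eta]$. Moreover,
$$1-\theta_k(q)\ge1-\theta_k(1)=\frac{(1-\gamma_k)\beta_{k-1}}{\beta_k}\ge a.$$

**Step 2: The excess at one step.** Let $q_e$ and $\bar q_e$ be as in Appendix C, evaluated at $(Y_k,\beta_k)$. Under $\mathbb P$ and given $Y_k$, the graph $Y_{k-1}$ differs from $Y_k$ at pair $e$ with probability exactly $\theta_k(q_e)$. Both samplers have product kernels and the same initial law, so
$$\mathrm{KL}(\mathbb P\|\bar{\mathbb Q})-\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}\log\frac{d\mathbb Q}{d\bar{\mathbb Q}}=\sum_{k=1}^T\mathbb E_{\beta_k}\sum_e\mathrm{kl}\bigl(\theta_k(q_e)\,\|\,\theta_k(\bar q_e)\bigr).$$
Here $\mathrm{kl}$ is the binary relative entropy, which satisfies
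$$\frac{(x-y)^2}{2\max(x,y)}\le\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}.$$
Put $\delta(u)=\mathbb E_u\|\mu-\bar\mu\|_2^2$. By Step 1, the $k$th summand lies between $c\eta\,\delta(\beta_k)$ and $C\eta\,\delta(\beta_k)$.

**Step 3: Averaging the offset.** We have $\mathbb E_U\sum_{k=1}^T\eta\,\delta(\beta_k)=\int_{a+\eta}^b\delta(u)\,du$. Hence
$$c\int_{a+\eta}^b\delta(u)\,du\le\mathcal E_T(P)\le C\int_a^b\delta(u)\,du.$$
Now $MD(P)=\int_I\delta(u)\pi(u)\,du$, and $\pi$ is bounded above and away from zero. This gives the upper bound for every $T$, and the lower bound as $\eta\to0$. ∎

## Appendix E. Limitations

- **Exact exponents.** Theorem 4.1 does not determine the exponent for every forbidden graph. For $K_4$-free graphs it leaves a gap between $M^{-1/2}$ and $M^{-1/3}$. The criterion for the rate $M^{-1}$ is proved only for monotone classes.
- **Range of noise levels.** The constants depend on the window $[a,b]$. Theorem 4.4 does not cover the parts of a trajectory where the flip rate approaches $0$ or $1/2$.
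- **Type of sampling guarantee.** Theorem 4.4 bounds the excess path divergence on a randomly shifted grid. It does not assert that the two output distributions become close in total variation.
- **Scope.** The results concern Bayes-optimal denoisers under Bernoulli edge flips. We do not treat training error or node features, and we report no experiments.
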